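# The Price of Independent Training under Monotone Test-Time Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Kayaalp and Sayed bound the error of agents that train separately and average their scores at test time. We determine how far other training methods and aggregation rules can improve on this. Each agent contributes one real score of unlimited precision, and the decision must be nondecreasing in every score. We consider finite families of tasks with uniform binary features, linear class posteriors and conditionally independent agents. For signal strength $\varepsilon\le1/2$ and rules tuned to the task and the training sets, we find the minimax error exponent up to universal constants.

We then solve the case of one informative feature among $M$, with $2r\varepsilon^{-2}\log M$ samples per agent, where $0<r<1$, $M\to\infty$ and $\varepsilon\to0$. Centralized training needs $\Theta(\varepsilon^{-2})$ agents. With a rule fixed before training, independent training multiplies this number by $M^{1-2r+o(1)}$ for $r\le1/3$ and by $M^{(1-r)^2/(4r)+o(1)}$ for $r\ge1/3$. Even a rule chosen from all the training data pays a factor $M^{(1-\sqrt r)^2+o(1)}$. DeGroot averaging attains each of these rates.

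## 1 Introduction

In the framework of [1], each of $K$ agents fits a classifier to a private training set. At test time, the agents score private observations of a common label and run DeGroot averaging on the scores. The guarantee in [1] requires the *local* training sets to be large relative to the complexity of the model class. Its centralized counterpart requires this only of the *pooled* training set.

The gap between these guarantees is called the price of independent training. A gap between two sufficient conditions, however, need not be a real loss. The network holds the same data in both cases, so better local training or better aggregation might recover the centralized performance. We show that no order-preserving aggregation of scalar scores can do so in general, and we compute the loss.

### 1.1 Main contributions

We allow arbitrary local training and arbitrary monotone aggregation, and answer three questions for the tasks defined in Section 2.

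- *How many agents is an independently trained network worth?* Theorem 1 identifies an effective network size, given by the top eigenvalues of the agents' posterior second-moment matrices. It limits every monotone rule. DeGroot averaging with task-dependent weights attains it up to constants.
- *What is possible when the rule is fixed before training, as in [1]?* For feature selection, Theorem 2 gives a smaller limit, tight up to a logarithmic factor for $\varepsilon\le1/2$. For DeGroot averaging with fixed weights, it gives the exact optimal error exponent over all training methods.
- *How large is the price?* Theorem 3 determines the number of agents needed for weak-signal feature selection, up to a factor $M^{o(1)}$. Below a sharp local sample size, the price is polynomial in $M$. In that range, the training method of [1] is optimal at one value of $r$ and polynomially suboptimal at all others.

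### 1.2 Related literature

The guarantees in [1] build on social machine learning [3, 4]. The extended version [2] adds dependent observations, approximate optimization and finite precision. Its comparison with centralized training is again a comparison of two guarantees. Our lower bounds concern the error itself.

The closest converse we know is that of Vuursteen, Szabó, van der Vaart and van Zanten [5]. They study Gaussian signal detection from one real statistic per experiment. They assume a moment bound on the statistics and Hölder continuity of the combination, and use a connection with communication constraints. Bounds for $b$-bit messages appear in [6], through Fisher information, and in [7], for a problem with one hidden coordinate like ours. We assume no bound on bits, moments or continuity, and we let the rule know the task.

The exponent $(1-\sqrt r)^2$ occurs in [8], in a sufficient number of machines for support recovery by voting. Here it is also necessary, for classification by any monotone rule.

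Our proofs use isotonic projection [9], least favorable pairs in the spirit of [10], and Gaussian comparison [11]. The optimal score in Theorem 2 is the classical half log-likelihood ratio between two mixtures; see, e.g., [12].

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown.

## 2 Problem formulation

**Tasks.** Fix $\varepsilon\in(0,1)$ and a known finite set $\Theta$ of possible tasks. Under the unknown task $\theta$, the label $\gamma\in\{\pm1\}$ is uniform, and agent $k$ sees a feature vector $h\in\{\pm1\}^{d_k}$ with law

$$p_{k,\theta}(h|\gamma)=2^{-d_k}\big(1+\varepsilon\gamma\langle w_{k,\theta},h\rangle\big),\qquad \|w_{k,\theta}\|_1\le1.\tag{1}$$

Agent $k$ has a training set $\mathcal D_k$ of $N_k$ i.i.d. labeled samples. The training sets are independent of each other and of the test data. The test samples $h_k^*$ are conditionally independent given their common label $\gamma^*$. The error of a decision $\widehat\gamma$ is

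$$P_e\triangleq\max_{\theta\in\Theta}\mathbb P_\theta(\widehat\gamma\ne\gamma^*),$$

where the probability covers both training and testing.

**Protocols.** Agent $k$ computes a score $s_k=c_k(\mathcal D_k,h_k^*)\in\mathbb R$, where $c_k$ is arbitrary but does not depend on $\theta$. A *monotone protocol* decides $+1$ with probability $T(s_1,\dots,s_K)$, where $T$ is nondecreasing in each argument. Both $c_k$ and $T$ may use random seeds independent of the data. The protocol is

- *preset* if $T$ does not depend on the training sets;
- *adaptive* if $T$ may depend on all of them.

In either case we call it *informed* if $T$ may also depend on $\theta$.

A composition of nondecreasing maps is nondecreasing. The definition therefore covers DeGroot averaging after any number of rounds, time-varying weights, medians, trimmed means, majority dynamics and monotone quantizers. At consensus, DeGroot averaging decides $\operatorname{sgn}(\sum_k\pi_ks_k)$, where $\pi$ is the Perron vector. Ties are broken by a fair coin. For achievability we assume a strongly connected graph with all self-loops.

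Some restriction on $T$ is needed. Otherwise $s_k$ could encode $(\mathcal D_k,h_k^*)$, and $T$ could run the centralized method.

**Feature selection.** Our main example has identical agents, with $\Theta=\{1,\dots,M\}$, $d_k=M\ge2$, $N_k=N$ and $w_{k,\theta}=e_\theta$. Only coordinate $\theta$ is correlated with the label. Under the uniform prior, one training set $\{(h_n,\gamma_n)\}$ gives the posterior

$$q_j=\frac{L_j}{\sum_iL_i},\qquad L_j\triangleq\prod_{n=1}^N(1+\varepsilon\gamma_nh_{n,j}).$$

Two numbers describe what a single agent learns:

$$\omega\triangleq\mathbb E\max_jq_j,\qquad\kappa\triangleq\mathbb E\sum_jq_j^2.\tag{2}$$

Here $\omega$ is the probability that the agent identifies $\theta$ alone, and $\omega^2\le\kappa\le\omega$.

This example satisfies the assumptions of [1] with the hinge loss and the class of convex combinations of coordinates. In the notation of [1], $\beta=1$ and $\mathsf R^o=1-\varepsilon$. Empirical risk minimization (ERM) selects a coordinate maximizing $\sum_n\gamma_nh_{n,j}$, with ties broken uniformly.

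## 3 Main results

### 3.1 The effective size of the network

Define

$$K_{\sf eff}\triangleq\min_\nu\sum_{k=1}^K\mathbb E\,\Big\|\mathbb E\big[w_{k,\theta}w_{k,\theta}^{\sf T}\,\big|\,\mathcal D_k\big]\Big\|,\tag{3}$$

where $\theta\sim\nu$ and the minimum is over priors on $\Theta$.

**Theorem 1 (Adaptive aggregation).** *For any family (1), every adaptive monotone protocol, informed or not, satisfies*

$$P_e\ge\tfrac14(1-\varepsilon^2)^{7K_{\sf eff}}.\tag{4}$$

*There is an informed adaptive DeGroot protocol with linear local classifiers such that*

$$P_e\le\exp\{-\varepsilon^2K_{\sf eff}/14\}.\tag{5}$$

*If its weights use an estimate $\widehat\theta$ from the training sets in place of $\theta$, the error increases by at most $\max_\theta\mathbb P_\theta(\widehat\theta\ne\theta)$. For feature selection, $K_{\sf eff}=K\omega$.*

For $\varepsilon\le1/2$, the exponents in (4) and (5) agree up to a universal constant. For feature selection, the network is worth only the expected number of agents that solved the learning problem alone.

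As an example, let $\varepsilon=1/2$ and $N=\lfloor2\log M\rfloor$. With centralized training, 160 agents reach error $1/8$ for every $M$. With independent training, every monotone protocol needs at least $M^{1/4}/3$ agents (Appendix A.3.3).

### 3.2 Rules fixed before training

For feature selection, define

$$\ell\triangleq\operatorname{artanh}\big(\varepsilon\langle q,h\rangle\big),\qquad B\triangleq\mathbb E\sqrt{1-\varepsilon^2\langle q,h\rangle^2}.$$

In $B$, the vector $h$ is uniform and independent of the posterior $q$. Each agent can compute $\ell$ from its own training set and test sample.

**Theorem 2 (Preset aggregation).** *For feature selection, the following hold.*

*(a) Every preset monotone protocol, informed or not, satisfies*

$$P_e\ge\tfrac14(1-\varepsilon^2)^{62K\kappa\log_2(2/\kappa)}.$$

*(b) DeGroot averaging of the scores $\ell$ with uniform $\pi$ satisfies $P_e\le B^K\le e^{-K\varepsilon^2\kappa/2}$.*

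*(c) Let $P_K^\star$ be the infimum of $P_e$ over all local scores and all uninformed preset DeGroot weights. For fixed $M,N,\varepsilon$,*

$$\lim_{K\to\infty}-\frac1K\log P_K^\star=-\log B.$$

The scores in (c) may be unbounded, differ between agents and depend on $K$. Parts (a) and (b) show that, for $\varepsilon\le1/2$, nonlinear preset rules gain at most a factor $O(\log(2/\kappa))$ in the exponent.

### 3.3 Price of independent training

For each class of methods, let $K^\star$ be the smallest number of agents with which it can achieve $P_e\le\eta$. Under centralized training, one classifier is fitted to all $KN$ samples and used by every agent.

**Theorem 3 (Number of agents).** *Consider feature selection. Fix $\eta\in(0,1/4)$ and $r\in(0,1)$. Let $M\to\infty$, $\varepsilon\to0$ and $N=\lceil2r\varepsilon^{-2}\log M\rceil$. Then:*

| Method | $\varepsilon^2K^\star$ |
|---|---|
| Centralized training | $\Theta(1)$ |
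| Best adaptive monotone protocol | $M^{(1-\sqrt r)^2+o(1)}$ |
| Best preset monotone protocol | $M^{\Delta(r)+o(1)}$ |
| ERM, debiasing and fixed DeGroot weights [1] | $M^{2(1-\sqrt r)^2+o(1)}$ |

*where*

$$\Delta(r)\triangleq\begin{cases}1-2r,&r\le1/3,\\ (1-r)^2/(4r),&r\ge1/3.\end{cases}$$

*The lower bounds hold for informed rules, and the upper bounds are attained by uninformed DeGroot rules. If instead $r>1$, all four entries are $\Theta(1)$.*

In this regime, the Rademacher complexity of [1] is $\rho\sim\varepsilon/\sqrt r$. The hypothesis of Lemma 1 in [1] reads $\rho<(\varepsilon-\delta)/12$, which requires $r\ge144$. On this family, Theorem 3 relaxes the requirement to $r>1$ and shows that this threshold is final. In particular, no monotone protocol admits the guarantee of [1] with the pooled sample size in place of the local one.

### 3.4 Finite number of communication rounds

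After $t$ rounds, an agent's decision involves only the scores of agents within distance $t$. The proofs of (4) and Theorem 2(a) then apply to those agents alone. For feature selection, both bounds hold with $K$ replaced by the size of that neighborhood. In the example of Section 3.1, an agent on a planar grid therefore needs $\Omega(M^{1/8})$ rounds to reach error $1/8$, however large the grid.

## 4 Numerical illustration

The table evaluates the exponents of $M$ in Theorem 3.

| $r$ | Method of [1] | Best preset | Best adaptive |
|---|---|---|---|
| $1/16$ | 1.125 | 0.875 | 0.563 |
| $1/4$ | 0.500 | 0.500 | 0.250 |
| $9/16$ | 0.125 | 0.085 | 0.063 |

The gap $2(1-\sqrt r)^2-\Delta(r)$ equals $(1-2\sqrt r)^2$ for $r\le1/3$ and is positive on $[1/3,1)$. Within $(0,1)$, the method of [1] thus has the optimal preset exponent only at $r=1/4$.

## 5 Concluding remarks

On feature selection, posterior scores and learned weights improve polynomially on the method of [1], but neither removes the price of independent training. Our bounds do not cover protocols that exchange models, rescore test samples after communicating, or aggregate non-monotonically. We have not determined whether the logarithm in Theorem 2(a) is necessary.

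## A Technical Appendices

### A.1 Definitions and standard tools

For random variables $s,m$ on a finite probability space, define

$$J(s,m)\triangleq\max_{\phi\text{ nondecreasing}}\mathbb E\big[2\phi(s)m-\phi(s)^2\big].$$

The maximizer $\psi$ is the $L^2$ projection of $m$ onto the closed convex cone of nondecreasing functions of $s$. Hence

$$\mathbb E[(m-\psi)\phi(s)]\le0\quad\text{for all nondecreasing }\phi,\tag{6}$$

with equality when $\phi(s)$ is $\psi$ or a constant. It follows that $\mathbb E\psi=\mathbb Em$ and $J=\mathbb E\psi^2$. If $|m|\le1$, then $|\psi|\le1$, because clipping preserves monotonicity and does not increase the distance to $m$.

We use three standard facts.

- *Le Cam's inequality.* Any test between equally likely laws $P_+,P_-$ has error at least $\frac14\big(\sum\sqrt{P_+P_-}\big)^2$.
- *Sudakov–Fernique inequality* [11]. If Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.
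- For standard Brownian motion $W$, $\mathbb E\sup_{\tau\ge0}(cW_\tau-\tau)=c^2/2$.

In the lower bounds for general protocols, we bound the error averaged over a prior for each value of the seeds. We may therefore take the scores to be deterministic.

### A.2 Auxiliary lemmas

**Lemma A (Monotone tests).** *For each $k$, let $s_k,m_k$ be defined on a finite space with law $Q_k$, with $|m_k|\le1$ and $\mathbb Em_k=0$. Suppose that under label $\gamma$ the joint law is $\bigotimes_k(1+\varepsilon\gamma m_k)Q_k$. Then every nondecreasing rule $T(s_1,\dots,s_K)$ has error at least*

$$\tfrac14(1-\varepsilon^2)^{\sum_kJ(s_k,m_k)}.$$

*Proof.* Replace $m_k$ by its projection $\psi_k$, one agent at a time. The new factors are probability laws. Averaging $T$ over the other agents gives a nondecreasing function of $s_k$. By (6), each replacement can only raise $\mathbb ET$ under $\gamma=+1$ and lower it under $\gamma=-1$. So the error does not increase.

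Apply Le Cam's inequality to the final pair of laws. Since $1-\varepsilon^2x\ge(1-\varepsilon^2)^x$ on $[0,1]$, Jensen's inequality bounds each factor by

$$\mathbb E\sqrt{1-\varepsilon^2\psi_k^2}\ge(1-\varepsilon^2)^{\mathbb E\psi_k^2/2}.\qquad\square$$

**Lemma B (Gaussian comparison).** *Let $h$ be uniform on $\{\pm1\}^d$ and let $s$ be any real function of $h$. For finitely many vectors $w_i$ and weights $q_i\ge0$,*

$$\sum_iq_iJ(s,\langle w_i,h\rangle)\le7\sigma^2,\qquad\sigma^2\triangleq\Big\|\sum_iq_iw_iw_i^{\sf T}\Big\|.$$

*Proof.* Split each maximizer into its positive and negative parts. The objective splits accordingly, with $-w_i$ in place of $w_i$ for the negative parts. It thus suffices to prove the bound $3.5\sigma^2$ for nonnegative $\phi_i$ that are all monotone in the same direction.

For $x$ in the range of $s$, put $v(x)=\sum_iq_i\phi_i(x)w_i$ and $\tau(x)=\sum_iq_i\phi_i(x)^2$. Cauchy–Schwarz, followed by nonnegativity and monotonicity, gives

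$$\|v(x)-v(x')\|^2\le\sigma^2\sum_iq_i(\phi_i(x)-\phi_i(x'))^2\le\sigma^2|\tau(x)-\tau(x')|.$$

The objective is at most $\mathbb EF(h)$, where $F(y)=\max_x[2\langle v(x),y\rangle-\tau(x)]$ is convex. Let $G$ be a standard Gaussian vector with sign vector $h$. Then $\mathbb E[G|h]=ah$, where $a=\mathbb E|G_1|>0.79$. By the Jensen and Sudakov–Fernique inequalities,

$$\mathbb EF(h)\le\mathbb EF(G/a)\le\mathbb E\sup_{\tau\ge0}\Big(\frac{2\sigma}aW_\tau-\tau\Big)=\frac{2\sigma^2}{a^2}\le3.5\sigma^2.\qquad\square$$

### A.3 Proofs

#### A.3.1 Proof of Theorem 1

**Lower bound.** Draw $\theta$ from a prior attaining (3). Given $\theta$ and all training sets, $T$ is a fixed monotone rule. Lemma A bounds the conditional error below by $\frac14(1-\varepsilon^2)^{\sum_kJ_k}$, where

$$J_k=J\big(c_k(\mathcal D_k,h),\langle w_{k,\theta},h\rangle\big)$$

is computed for uniform $h$. This quantity depends only on $(\theta,\mathcal D_k)$. Lemma B, with the posterior given $\mathcal D_k$ as weights, yields $\sum_k\mathbb EJ_k\le7K_{\sf eff}$. Jensen's inequality gives (4).

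**Upper bound.** Let $V$ range over all assignments of a positive semidefinite, trace-one matrix $V_k(\mathcal D_k)$ to each agent and training set. The function

$$(\nu,V)\mapsto\sum_\theta\nu_\theta\sum_k\mathbb E_\theta\big[w_{k,\theta}^{\sf T}V_k(\mathcal D_k)w_{k,\theta}\big]$$

is bilinear on compact convex sets. Its maximum over $V$ is the objective in (3). By the minimax theorem, some $V$ makes the inner sum at least $K_{\sf eff}$ for every $\theta$.

Agent $k$ draws a vector from an orthonormal eigenbasis of $V_k(\mathcal D_k)$, with the eigenvalues as probabilities, and multiplies it by a fair sign. Call the result $u_k$. The agent reports $s_k=\langle u_k,h_k^*\rangle$. Put $t_k=\varepsilon\langle u_k,w_{k,\theta}\rangle_+\in[0,1]$, so that

$$\sum_k\mathbb E_\theta t_k^2\ge\varepsilon^2K_{\sf eff}/2.$$

Drop the index $k$ and condition on $u$ and $\gamma^*$. Using $|\tanh y-y|\le|y|^3/3$ and $\|w\|_1\le1$,

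$$\mathbb Ee^{-t\gamma^*s}=\Big(\prod_i\cosh(tu_i)\Big)\Big(1-\varepsilon\sum_iw_i\tanh(tu_i)\Big)\le e^{t^2/2}\Big(1-\frac{2t^2}3\Big)\le e^{-t^2/6}\le1-\frac{t^2}7.$$

Independence and Markov's inequality now give $\mathbb P_\theta(\gamma^*\sum_kt_ks_k\le0)\le e^{-\varepsilon^2K_{\sf eff}/14}$.

All variables take finitely many values. For small enough $\xi>0$, the weights $\pi_k\propto t_k+\xi$ therefore preserve every strictly correct decision.

Any positive $\pi$ can be realized on the graph. Take a combination matrix $A^0$ with Perron vector $\pi^0$, and set $A=I+(A^0-I)\operatorname{diag}(c\pi_k^0/\pi_k)$ with $c>0$ small. Then $A$ is a combination matrix on the same graph and $A\pi=\pi$. This proves (5). Using $\widehat\theta$ changes the decision only when $\widehat\theta\ne\theta$.

**Feature selection.** The objective in (3) equals $K\sum_{\mathcal D}\max_j\nu_j\mathbb P_j(\mathcal D)$. It is convex and symmetric in $\nu$, so the uniform prior minimizes it. Its value there is $K\omega$. $\square$

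#### A.3.2 Proof of Theorem 2

Let $Q_j$ be the law of $(\mathcal D,h)$ when $\mathcal D$ comes from task $j$ and $h$ is independent and uniform. Let $Q=\frac1M\sum_jQ_j$. Then $Q_j=Mq_jQ$, and by symmetry $\mathbb E_Q(Mq_j)^2=M\kappa$. Under task $j$ and label $\gamma$, one agent's data have law $P_{j,\gamma}=(1+\varepsilon\gamma h_j)Q_j$.

**Part (a).** Given $j$, a preset rule is fixed, so Lemma A applies to the pairs $(\mathcal D_k,h_k^*)$. Let $J_j$ denote $J(s,h_j)$ under $Q_j$. By Jensen's inequality, it suffices to show for every score $s(\mathcal D,h)$ that

$$\frac1M\sum_jJ_j\le62\kappa\log_2(2/\kappa).\tag{7}$$

*Step 1: probabilities of events vary little with $j$.* The Gram matrix of the functions $Mq_j-1$ in $L^2(Q)$ has diagonal $M\kappa-1$, equal off-diagonal entries and zero row sums. Its norm is $M(M\kappa-1)/(M-1)\le M\kappa$. Hence every event $E$ satisfies

$$\frac1M\sum_j\big(Q_j(E)-Q(E)\big)^2\le\kappa Q(E).\tag{8}$$

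*Step 2: level sets carry little signal.* Let $E_1,\dots,E_M$ be upper level sets of $s$, all contained in an event $E$. Put $a_j=\mathbb E_Q[h_j1_{E_j}|\mathcal D]$ and $z=Q(E|\mathcal D)$. If $z>0$, apply Lemma B given $\mathcal D$, with unit weights and $w_j=\operatorname{sgn}(a_j)e_j$. The test functions $(|a_j|/z)1_{E_j}$ give $\sum_ja_j^2\le7z$. This also holds when $z=0$.

Since $\mathbb E_{Q_j}[h_j1_{E_j}]=\mathbb E_Q[Mq_ja_j]$, Cauchy–Schwarz gives

$$\frac1M\sum_j\big(\mathbb E_{Q_j}[h_j1_{E_j}]\big)^2\le\kappa\sum_j\mathbb E_Qa_j^2\le7\kappa Q(E).\tag{9}$$

The same holds for lower level sets, by using $-s$.

*Step 3: dyadic decomposition.* Split the maximizers in (7) into positive and negative parts. Let $\phi_j\in[0,1]$ be the parts of one kind. Their level sets $\{\phi_j>x\}$ all belong to one finite chain of level sets of $s$.

Put $n=\lceil\log_2(1/\kappa)\rceil$. For $0\le i<n$, let $\mathcal E_i$ consist of the sets in the chain with $2^{-i-1}<Q(E)\le2^{-i}$. Omit empty classes. The remaining sets lie in one event $E_*$ with $Q(E_*)\le\kappa$.

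Let $F_i$ be the smallest set in $\mathcal E_i$, and define

$$v_i=Q(F_i),\qquad y_{ji}=Q_j(F_i),\qquad\alpha_{ji}=\max_{E\in\mathcal E_i}\big|\mathbb E_{Q_j}[h_j1_E]\big|.$$

Let $b_{ji}$ be the Lebesgue measure of the levels $x\in[0,1]$ with $\{\phi_j>x\}\in\mathcal E_i$. From $\phi_j=\int_0^11_{\{\phi_j>x\}}dx\ge\sum_ib_{ji}1_{F_i}$ we obtain

$$2\big|\mathbb E_{Q_j}\phi_jh_j\big|-\mathbb E_{Q_j}\phi_j^2\le2Q_j(E_*)+\sum_i\big(2b_{ji}\alpha_{ji}-b_{ji}^2y_{ji}\big).\tag{10}$$

For $b\in[0,1]$ and $v>0$,

$$2b\alpha-b^2y\le\frac{2\alpha^2}v+\Big(\frac v2-y\Big)_+\le\frac{2\alpha^2}v+\frac{(y-v)^2}{2v}.$$

Apply this with $v=v_i$ and average over $j$. The largest set in $\mathcal E_i$ has probability at most $2v_i$, so (9) bounds the first term by $28\kappa$. By (8), the second is at most $\kappa/2$. The average of (10) is therefore at most $(29n+2)\kappa$. Adding the two kinds of parts proves (7).

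**Part (b).** Permuting coordinates preserves $\ell$, so $\mathbb E_{P_{j,\gamma}}e^{-\gamma\ell}$ does not depend on $j$. Moreover,

$$e^{-\gamma\ell}\,\frac1M\sum_jP_{j,\gamma}=e^{-\gamma\ell}\big(1+\varepsilon\gamma\langle q,h\rangle\big)Q=\sqrt{1-\varepsilon^2\langle q,h\rangle^2}\;Q.\tag{11}$$

That expectation thus equals $B$, and Markov's inequality gives $P_e\le B^K$. Since $\mathbb E_Q\langle q,h\rangle^2=\kappa$, we have $B\le\sqrt{1-\varepsilon^2\kappa}$.

**Part (c).** Define the probability laws $\widetilde P_{j,\gamma}=B^{-1}e^{-\gamma\ell}P_{j,\gamma}$. All their atoms have mass at least some $\lambda>0$ depending only on $M,N,\varepsilon$. By (11), their average over $j$ does not depend on $\gamma$.

Let $S=\sum_k\pi_ks_k$. The means of $\gamma S$ under $\widetilde P_{j,\gamma}^{\otimes K}$ average to zero over $(j,\gamma)$. Fix a pair for which this mean is nonpositive, and work under its tilted law.

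Put $X=\gamma(S-\mathbb ES)$. Each of its independent centered summands $Y$ satisfies $Y^2\le\mathbb EY^2/\lambda$. Hence $\mathbb EX^4\le(3+1/\lambda)(\mathbb EX^2)^2$. Unless $X\equiv0$, the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(\gamma S\le0)\ge\mathbb P(X\le0)\ge\frac{(\mathbb E|X|)^2}{4\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\mathbb EX^4}\ge b\triangleq\frac1{4(3+1/\lambda)}.$$

If $X\equiv0$, the probability is one.

By symmetry, the tilted mean of $\ell$ equals its average over $j$. That average is zero by (11), because $\ell$ is odd in $h$. Chebyshev's inequality then gives $|\sum_k\ell_k|\le C\sqrt K$ with probability at least $1-b/2$, where $C=C(M,N,\varepsilon)$.

The original law has density $B^Ke^{\gamma\sum_k\ell_k}$ with respect to the tilted one. Therefore

$$P_{j,\gamma}^{\otimes K}(\gamma S\le0)\ge\tfrac b2B^Ke^{-C\sqrt K}.$$

Averaging over tasks, labels and ties loses at most a factor $4M$. The constants do not depend on the scores or weights, so (b) completes the proof. $\square$

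#### A.3.3 Proof of Theorem 3

Under any task, the vectors $z_n=\gamma_nh_n$ have independent coordinates and are independent of the labels. Put $X_j=\sum_nz_{n,j}/(N\varepsilon)$. For $a\in\{0,1\}$, write $\mathbb P^a$ for the law of one coordinate whose signs have mean $a\varepsilon$.

For each fixed $t$, we have $(N\varepsilon^2)^{-1}\log\mathbb E^ae^{tN\varepsilon^2X}\to at+t^2/2$. The Gärtner–Ellis theorem [13, Theorem 2.3.6] gives a large deviation principle with speed $N\varepsilon^2\sim2r\log M$ and rate $(x-a)^2/2$. Thus, for fixed $x>a$,

$$\mathbb P^a(X\ge x)=M^{-r(x-a)^2+o(1)}.\tag{12}$$

Also $L_j=\Lambda(X_j)$ for the increasing function

$$\Lambda(x)=(1-\varepsilon^2)^{N/2}e^{xN\varepsilon\operatorname{artanh}\varepsilon}=M^{r(2x-1)+o(1)}.$$

**Asymptotics of $\omega$ for $r<1$.** With all coordinates unbiased, $\omega=M^{-1}\mathbb E\max_jL_j$. Bounding the maximum by $\Lambda(x)+\sum_jL_j1_{\{X_j\ge x\}}$ gives

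$$\omega\le\Lambda(x)/M+\mathbb P^1(X\ge x).$$

At $x=r^{-1/2}$, both terms are $M^{-(1-\sqrt r)^2+o(1)}$. For $x>r^{-1/2}$, (12) shows that all uninformative coordinates fall below $x$ with probability tending to one. Hence $\omega\ge(1-o(1))\mathbb P^1(X\ge x)$. Letting $x\downarrow r^{-1/2}$ yields

$$\omega=M^{-(1-\sqrt r)^2+o(1)}.\tag{13}$$

**Asymptotics of $\kappa$ for $r<1$.** Under task 1, $\kappa=\mathbb E[L_1/(L_1+R)]$, where $R=\sum_{j\ge2}L_j$ is independent of $L_1$ and has mean $M-1$. Put $H=\mathbb E^1\min(1,L/M)$. Jensen's inequality gives $\kappa\ge H/2$.

Choose $x_0>1$ with $r(2x_0-1)<1$. For $j\ge2$, the variables $L_j1_{\{X_j\le x_0\}}$ lie in $[0,\Lambda(x_0)]$ and have mean $\mathbb P^1(X\le x_0)\to1$. For large $M$, Chernoff's bound gives

$$\mathbb P(R<M/4)\le e^{-M/(16\Lambda(x_0))}=o(1/M).$$

Thus $\kappa\le4H+o(1/M)$.

Let $u=\min\{1,(1-r)/(2r)\}$. Since $\min(1,y)\le y^u$,

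$$H\le M^{-u}\mathbb E^1L^u=M^{-u+ru(u+1)+o(1)}=M^{-\Delta(r)+o(1)}.$$

Conversely, $r(2u+1)\le1$, and restricting to $X\ge1+u$ gives

$$H\ge M^{-ru^2+r(2u+1)-1+o(1)}=M^{-\Delta(r)+o(1)}.$$

Since $\Delta(r)<1$, we conclude that

$$\kappa=M^{-\Delta(r)+o(1)}.\tag{14}$$

**Centralized training.** Let $\widehat\theta$ maximize the pooled empirical correlation. Hoeffding's inequality gives $\mathbb P(\widehat\theta\ne\theta)\le Me^{-KN\varepsilon^2/8}$. This tends to zero when $K\ge\varepsilon^{-2}$, because $N/\log M\to\infty$. Averaging the selected coordinate gives

$$P_e\le Me^{-KN\varepsilon^2/8}+e^{-K\varepsilon^2/2}.\tag{15}$$

Even with $\theta$ known, Le Cam's inequality gives $P_e\ge\frac14(1-\varepsilon^2)^K$. This proves the first row.

**Monotone protocols.** The second row follows from (13) and Theorem 1, with the same $\widehat\theta$. The third follows from (14) and Theorem 2(a,b).

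**The method of [1].** An agent's score is $h^*_{\hat\jmath}-N^{-1}\sum_n\gamma_nz_{n,\hat\jmath}$. The selected coordinate $\hat\jmath$ depends only on the $z_n$ and the tie-breaking, and equals $\theta$ with probability $\omega$. Given these variables, the debiasing term is an average of $N$ fair signs. It is therefore independent of $(h^*_{\hat\jmath},\gamma^*)$.

The scores are thus noisy versions of conditionally independent signs with mean $\gamma^*\varepsilon\omega$. Le Cam's inequality for any fixed weights, and Hoeffding's inequality for uniform weights, give respectively

$$P_e\ge\tfrac14(1-\varepsilon^2\omega^2)^K,\qquad P_e\le e^{-K\varepsilon^2\omega^2/8}.$$

With (13), this proves the last row.

**The case $r>1$.** Take $x\in(r^{-1/2},1)$. By (12) and Chebyshev's inequality, only the informative coordinate exceeds $x$ with probability tending to one. Then $\omega,\kappa\to1$, and the preceding bounds make every entry $\Theta(1)$. $\square$

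**The example of Section 3.1.** For $\varepsilon=1/2$ and $N=\lfloor2\log M\rfloor\ge\log M$, taking $K=160$ in (15) gives $P_e\le M^{-4}+e^{-20}<1/8$. On the other hand, $\max_jL_j\le(\sum_jL_j^2)^{1/2}$ gives

$$\omega\le\sqrt{(1+\varepsilon^2)^N/M}\le M^{-1/4}.$$

By (4), error at most $1/8$ requires $7K\omega\log(4/3)\ge\log2$, and hence $K\ge M^{1/4}/3$.
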